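# A Short Proof of the Manifold Theorem for Neural Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent with few actions is expected to visit only a thin part of a large state space. Tiwari, Gottesman and Konidaris (2025) gave this expectation a mathematical form for wide two-layer policies trained by stochastic policy gradients. In the infinite-width limit, the states attained within time $\delta$ concentrate, up to an error $O(\delta^3)$, around a manifold of dimension at most $2d_a+1$, where $d_a$ is the dimension of the action space. We give a short proof of their theorem. The geometry follows from one Taylor expansion, and the existence of the limit from one Grönwall estimate and a continuity argument. The proof also strengthens the conclusion. The dimension is at most $d_a+1$, the manifold does not depend on training, and the cubic error accounts for the entire distance to it.

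## 1 Introduction

In reinforcement learning (RL), an agent generates its own data by acting. When the states have many coordinates and the actions have few, the *manifold hypothesis* suggests that these data lie near a low-dimensional surface. Tiwari et al. (2025, Theorem 1) establish a local version of this hypothesis for deterministic control affine environments and linearised two-layer policies.

Their argument, which occupies Appendices B–G of their paper, studies geometry and learning together. It expands the state in a Lie series whose coefficients involve the actions, their derivatives and products of these. It then computes covariances of the gradient noise and derives limiting dynamics for each kind of coefficient, following Ben Arous et al. (2022). Finally, it replaces products of actions by their means and controls the difference by concentration.

We separate the two questions. The geometric one has a deterministic answer: up to a cubic error, the trajectories of *all* locally Lipschitz policies lie in the image of a single quadratic map on $\mathbb R^{1+d_a}$. Products of actions describe how this image curves, so we never need to average them or track their dynamics.

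It remains to show that the trained policy has a limit in law, and we do not need to identify that limit. We replace training by a fixed number of noiseless gradient steps. Their outcome is a continuous function of the initial network and its tangent kernel, both of which are normalised sums of independent terms. No result of Tiwari et al. (2025) or Ben Arous et al. (2022) is used.

## 2 Background and Preliminaries

We first recall how a policy moves the state, and then fix our terminology for manifolds and function spaces.

### 2.1 Continuous-Time Rollouts

The environment is a deterministic Markov decision process (MDP) with states in $\mathbb R^{d_s}$, actions in $\mathbb R^{d_a}$ and dynamics $\dot x=g(x)+h(x)a$. The functions $g$ and $h=[h_1,\dots,h_{d_a}]$ are smooth. Put $F=[g,h_1,\dots,h_{d_a}]$ and fix a state $s$. The *rollout* of a locally Lipschitz policy $\pi$ is the unique solution of

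$$
\dot S(t)=F(S(t))\binom{1}{\pi(S(t))},\qquad S(0)=s. \tag{1}
$$

In exponential map notation, $S(t)=e^X_t(s)$ with $X=g+h\pi$.

### 2.2 Manifolds and Spaces of Policies

**Definition 1.** A set $M\subset\mathbb R^{d_s}$ is a smooth $m$-dimensional manifold if each of its points has a neighbourhood in $M$ that is diffeomorphic to an open subset of $\mathbb R^m$.

We write $|\cdot|$ for Euclidean and operator norms. The seminorm $\|\pi\|_R$ is the sum of the supremum norm and the Lipschitz constant of $\pi$ on the ball $|x|\le R$. The space $\mathcal C^0$ of continuous policies carries the metric of locally uniform convergence,

$$
d(\pi,\pi')=\sum_{R=1}^\infty 2^{-R}\min\Big\{1,\ \sup_{|x|\le R}|\pi(x)-\pi'(x)|\Big\}.
$$

Convergence in $\mathcal C^1$ means locally uniform convergence of functions together with their first derivatives.

## 3 Model for Linearised Wide Policies

The policy and its training follow Section 3 of Tiwari et al. (2025).

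### 3.1 Linear Parameterisation

The activation $\varphi$ is twice continuously differentiable with $\varphi'$ and $\varphi''$ bounded, as is the case for GeLU. The initial weights $W^0_\kappa\sim\text{Normal}(0,I_{d_s}/d_s)$ and $C_\kappa\sim\text{Unif}(-1,1)^{d_a}$ are all independent. Only the first layer is trained. In terms of its displacement $w=W-W^0\in\mathbb R^{nd_s}$, the linearised policy of width $n$ is $\pi_{n,w}(x)=f_n(x)+\Phi_n(x)w$, where

$$
f_n(x)=\frac1{\sqrt n}\sum_{\kappa=1}^n C_\kappa\,\varphi(W^0_\kappa\cdot x),
\qquad
\Phi_n(x)=\frac1{\sqrt n}\Big[C_\kappa\,\varphi'(W^0_\kappa\cdot x)\,x^{\intercal}\Big]_{\kappa=1}^n .
$$

Tiwari et al. also write the policy as $\Phi_n(x)W$. This replaces $\varphi(z)$ by $z\varphi'(z)$ in $f_n$. For GeLU that function also has bounded first and second derivatives, so our proof applies unchanged.

### 3.2 Stochastic Policy Gradient

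A training sample is a pair $(x,q)$. Here $x$ is a state visited while exploring with the current policy $\pi$, and $q$ is the action gradient $\nabla_aQ^\pi$ that an oracle returns there. We write $\rho_\pi$ for the law of the pair and $\mathbb E_\pi$ for expectation under it. Starting from $w_0=0$, each step uses a fresh batch of $B$ samples:

$$
w_{k+1}=w_k+\frac{\eta_n}{B}\sum_{b=1}^B\Phi_n(x_b)^{\intercal}q_b
=w_k+\eta_n\big(G_n(w_k)+H_n(w_k)\big). \tag{2}
$$

The mean update is $G_n(w)=\mathbb E_{\pi_{n,w}}[\Phi_n(x)^{\intercal}q]$, and $H_n$ is the centred batch noise. The learning rate is $\eta_n=O(n^{-1/2})$.

Training for *gradient time* $\tau$ means taking $k_n$ steps, where $k_n\eta_n\to\tau$. A fixed number of steps is the special case $\tau=0$. We denote the trained policy by $\pi_n=\pi_{n,w_{k_n}}$ and its rollout by $S_n(t)=e_t^{X(W_n^\tau)}(s)$.

## 4 Main Result: A Quadratic Manifold of Attainable States

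We say that a property holds *locally* if, for all $r,\varepsilon>0$, it holds throughout the ball $|w|\le r$ on events $\Omega_n$ that are determined by the initialisation and have probability at least $1-\varepsilon$. The constant $L$ and the set $\Pi$ below may depend on $r$ and $\varepsilon$, but not on $n$ or the initialisation.

**Assumption 1.** Locally, $\mathbb E|H_n(w)|^4\le Ln$ and $G_n$ is $L$-Lipschitz.

These are Assumptions 4 and 5 of Tiwari et al. (2025), with constants uniform in the width, as in their proof. Two further conditions are implicit in their theorem, and we state them explicitly.

**Assumption 2 (the oracle is continuous in the policy).** Locally, the policies $\pi_{n,w}$ lie in a closed set $\Pi\subset\mathcal C^1$ on which $\pi\mapsto\rho_\pi$ is weakly continuous and $\pi\mapsto\mathbb E_\pi|x||q|$ is bounded and continuous.

**Assumption 3 (no divergence).** The rollouts $S_n$ exist on $[0,\delta]$, and the sequences $\max_{k\le k_n}|w_k|$ and $\sup_{t\le\delta}|S_n(t)|$ are bounded in probability.

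Tiwari et al. rely on a condition like Assumption 2 when they pass to a drift independent of $n$ in their Appendix F. They mention non-divergence of training in their Appendix H, and boundedness of the rollouts is necessary for the paths to converge weakly. In Appendix E we verify Assumption 2 for the exact critic and show that the limit can fail to exist if nothing connects the oracles at different widths.

**Definition 2.** A random vector $X$ concentrates around $M$ at rate $\mathcal R$ if $\Pr(\operatorname{dist}(X,M)\ge D)\le e^{-\mathcal R(D)}$ for all $D>0$.

The original definition allows an additive slack in $D$, which we do not need.

> **Theorem 1.** Given the MDP and the state $s$, there is a smooth manifold $M$ of dimension $m\le d_a+1$, determined by the values and first derivatives of $g$ and $h$ at $s$, with the following property. For any $\delta>0$ and $\tau\ge0$ for which Assumptions 1–3 hold, $S_n$ converges weakly in $C([0,\delta];\mathbb R^{d_s})$ to a process $\hat S+\bar S$ such that, almost surely,
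> $$\operatorname{dist}(\hat S(t),M)=0\quad\text{and}\quad|\bar S(t)|\le\Lambda t^3\qquad\text{for all }t\in[0,\delta],$$
> where $\Lambda$ is a finite random variable. Under Assumption 3 alone, the sequence $S_n$ is tight and every subsequential limit has this form.

This gives each conclusion of the original theorem. Convergence of paths implies convergence at every time in $(0,\delta)$, and $m\le 2d_a+1$. The probability in Definition 2 is zero, so $\hat S$ concentrates at every rate, including any rate depending on $Jh_j(s)$, $g(s)$ and $\tau$. Finally, $\bar S=O(\delta^3)$. As with the remainder of the Lie series, the constant depends on the realised policy.

Intuitively, a policy chooses only $d_a$ numbers at the state $s$, and time supplies one more. Feedback changes the action by $O(t)$. Up to a cubic error, that change moves the state along $h_1(s),\dots,h_{d_a}(s)$, which are directions it could already take. The proof has three steps:

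1. Every rollout is within $O(t^3)$ of one fixed manifold (Appendix A).
2. The initial network and its kernel converge (Appendix B), and training is close to a continuous function of them (Appendix C).
3. A limit of rollouts is again a rollout, so the first step applies to it (Appendix D).

The manifold is explicit. Let $F_0=F(s)$, let $V$ be its range, and let $P$ be the orthogonal projection onto $V^\perp$. Writing $DF(s)[y]$ for the derivative of $F$ in the direction $y$, define

$$
A(y)=\tfrac12P\,DF(s)[y],\qquad
\psi(z)=s+F_0z+A(F_0z)\,z,\quad z\in\mathbb R^{1+d_a}. \tag{3}
$$

If $g(s),h_1(s),\dots,h_{d_a}(s)$ are linearly independent, $M$ is the image of $\psi$, which is the graph of a quadratic function over $s+V$. Otherwise the image may have singular points, and $M$ is a dense smooth part of it.

## 5 Discussion

At cubic accuracy, the low dimension of locally attained states comes from control affine dynamics and Lipschitz feedback. Width and training determine how the states are distributed along the manifold. The same $M$ serves for all gradient times, so the additional dimensions that Tiwari et al. (2025) anticipated for varying $\tau$ are not needed. Lemma 1 also applies directly to finite, deep and ReLU policies.

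The result remains local in time, and its constant depends on the size and Lipschitz constant of the policy. It does not describe long trajectories or stochastic transitions. Earlier work is discussed in Appendix F.

# Appendix

## A Second-Order Geometry of Rollouts

This appendix is deterministic. Let $F_0^+$ be the pseudoinverse of $F_0$, so that $F_0F_0^+=I-P$.

**Lemma 1.** *Let $\pi$ be a locally Lipschitz policy with rollout $S$ on $[0,\delta]$. Put*

$$
u=\binom1{\pi(s)},\qquad z(t)=tu+F_0^+\big(S(t)-s-tF_0u\big).
$$

*Then there is a finite $\Lambda$ such that $|S(t)-\psi(z(t))|\le\Lambda t^3$ for all $t\in[0,\delta]$.*

*Proof.* The rollout stays in a ball, on which $\pi$ is Lipschitz and $F$ has bounded derivatives. Uniformly on $[0,\delta]$, equation (1) therefore gives

$$
\pi(S(t))=\pi(s)+O(t),\qquad S(t)-s=tF_0u+O(t^2),\qquad z(t)=tu+O(t^2).
$$

By the definition of $z$, the component of $S(t)-s$ in $V$ is exactly $F_0z(t)$. For the other component we use $PF_0=0$:

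$$
P\dot S(t)=P\big(F(S(t))-F_0\big)\big(u+O(t)\big)=2t\,A(F_0u)u+O(t^2).
$$

Integrating, and using that $z\mapsto A(F_0z)z$ is a homogeneous quadratic map, we obtain

$$
P(S(t)-s)=t^2A(F_0u)u+O(t^3)=A(F_0z(t))\,z(t)+O(t^3).
$$

Adding the two components proves the lemma. ∎

The next lemma is needed only to handle linear dependence among the columns of $F_0$.

**Lemma 2.** *The image of $\psi$ has a dense subset $M$ that is a smooth manifold of dimension at most $d_a+1$.*

*Proof.* Let $\ell$ be the largest dimension of $A(y)\ker F_0$ over $y\in V$, and let $U\subset V$ be the set where it is attained. Minors are polynomials in $y$, so $U$ is open and dense in $V$. Hence $F_0^{-1}(U)$ is dense in $\mathbb R^{1+d_a}$, and $M=\psi(F_0^{-1}(U))$ is dense in the image of $\psi$.

Given a point of $U$, choose $e_1,\dots,e_\ell\in\ker F_0$ such that the vectors $A(y)e_i$ are independent there. For nearby $y$ they remain independent, so they form a basis of $A(y)\ker F_0$. The whole part of $M$ lying over these $y$ is parameterised by

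$$
(y,\alpha)\longmapsto s+y+A(y)\Big(F_0^+y+\sum_{i=1}^{\ell}\alpha_ie_i\Big),\qquad\alpha\in\mathbb R^\ell .
$$

The inverse is smooth: projection onto $V$ recovers $y$, and a linear system of full column rank then recovers $\alpha$. Thus $M$ is a manifold of dimension $\dim V+\ell\le\dim V+\dim\ker F_0=d_a+1$. ∎

## B Statistics of the Initialisation

The tangent kernel of the network is $\Phi_n(y)\Phi_n(x)^{\intercal}=(x\cdot y)K_n(y,x)$, where

$$
K_n(y,x)=\frac1n\sum_{\kappa=1}^nC_\kappa C_\kappa^{\intercal}\,\varphi'(W_\kappa^0\cdot y)\,\varphi'(W_\kappa^0\cdot x).
$$

Let $E_n$ be the event $\frac1n\sum_\kappa|W^0_\kappa|^2\le2$, whose probability tends to one. Since $C_\kappa$, $\varphi'$ and $\varphi''$ are bounded, differentiation and the Cauchy–Schwarz inequality give a constant $c$, independent of $n$, such that

$$
|\Phi_n(x)|\le c|x|\quad\text{always}, \tag{4}
$$

$$
\|\Phi_nw\|_R\le c(1+R)|w|\quad\text{and}\quad |K_n|+|DK_n|\le c\qquad\text{on }E_n. \tag{5}
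$$

In particular, (4) implies $d(\pi_{n,w},\pi_{n,w'})\le2c|w-w'|$.

We use two classical limit theorems for i.i.d. random elements $Z_\kappa$.

- If the $Z_\kappa$ are centred random functions from a closed Euclidean ball to a Euclidean space, with square-integrable supremum norm and Lipschitz constant, then $n^{-1/2}\sum_{\kappa\le n}Z_\kappa$ converges weakly in the uniform norm (Jain and Marcus, 1975).
- If the $Z_\kappa$ take values in a separable Banach space and have integrable norm, then $n^{-1}\sum_{\kappa\le n}Z_\kappa\to\mathbb EZ_1$ almost surely (Ledoux and Talagrand, 1991, Chapter 7).

**Lemma 3.** *The pair $(f_n,K_n)$ converges weakly in the $\mathcal C^1$ topology.*

*Proof.* It suffices to work on each ball. The function $x\mapsto C_\kappa\varphi(W_\kappa^0\cdot x)$ and its derivative are centred. Their supremum norms and Lipschitz constants are $O(1+|W^0_\kappa|^2)$, so the first theorem applies to them jointly. The summands of $K_n$ have $\mathcal C^1$ norm $O(1+|W^0_\kappa|)$, so the second theorem applies to them. The limit of $K_n$ is deterministic, which gives joint convergence. ∎

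## C Convergence of the Trained Policy

**Lemma 4.** *Under Assumptions 1–3, $\mathbb E\chi(\pi_n)$ converges for every $1$-Lipschitz function $\chi:\mathcal C^0\to[0,1]$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Choose $r$ such that $\max_{k\le k_n}|w_k|\le r-1$ with probability at least $1-\varepsilon$. Take $\Omega_n$, $L$ and $\Pi$ satisfying Assumptions 1 and 2 for this $r$ and $\varepsilon$.

**Step 1: a fixed number of noiseless steps suffices.** Condition on an initialisation in $\Omega_n$. Evaluate all updates at the nearest point of the ball $|w|\le r$. This does not alter runs that stay in the ball. It makes $G_n$ globally $L$-Lipschitz and, by (4), bounded by $cL$.

Let $\theta$ solve $\dot\theta=G_n(\theta)$ with $\theta(0)=0$. Over a time step $\gamma$, the increment of $\theta$ differs from $\gamma G_n(\theta)$ by at most $cL^2\gamma^2$. By the discrete Grönwall inequality, any recursion $y_{j+1}=y_j+\gamma(G_n(y_j)+\zeta_j)$ with $y_0=0$ therefore satisfies

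$$
\max_{j\le J}|y_j-\theta(j\gamma)|\le c'\Big(\gamma+\max_{j\le J}\Big|\gamma\sum_{i<j}\zeta_i\Big|\Big)
\qquad\text{whenever }J\gamma\le\tau+1. \tag{6}
$$

The constant $c'$ depends only on $c$, $L$ and $\tau$. We apply this estimate twice.

First take the training recursion (2), where $\gamma=\eta_n$ and the $\zeta_k=H_n(w_k)$ are martingale differences. Hölder's inequality gives

$$
\mathbb E|H_n|^2\le(\mathbb E|H_n|)^{2/3}(\mathbb E|H_n|^4)^{1/3}\le(2cL)^{2/3}(Ln)^{1/3}.
$$

By Doob's inequality, the maximum on the right of (6) has second moment $O(k_n\eta_n^2n^{1/3})=O(n^{-1/6})$. Thus $\max_{k\le k_n}|w_k-\theta(k\eta_n)|\to0$ in probability, uniformly over initialisations in $\Omega_n$.

Next fix an integer $N\ge1$ with $c'\tau/N\le\varepsilon/2$, and take the noiseless recursion

$$
v_0=0,\qquad v_{j+1}=v_j+\frac\tau N\,G_n(v_j),\qquad j<N.
$$

By (6), $|v_j-\theta(j\tau/N)|\le\varepsilon/2$ for all $j\le N$. Since $\theta$ is $cL$-Lipschitz and $k_n\eta_n\to\tau$, we can combine the two estimates. For large $n$, with probability at least $1-3\varepsilon$, the event $\Omega_n$ occurs and

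$$
\max_{k\le k_n}|w_k|\le r-1,\qquad\max_{j\le N}|v_j|\le r,\qquad|v_N-w_{k_n}|\le\varepsilon. \tag{7}
$$

On this event the projection onto the ball affects neither recursion.

**Step 2: these steps depend continuously on the initialisation.** Let $\mathcal K$ be the closed set of $\mathcal C^1$ kernels with $|K|+|DK|\le c$ everywhere. Define $\Gamma:\Pi\times\mathcal K\to\mathcal C^1$ by

$$
\Gamma(\pi,K)(y)=\mathbb E_\pi\big[(x\cdot y)\,K(y,x)\,q\big],
\qquad\text{so that}\quad\Phi_nG_n(w)=\Gamma(\pi_{n,w},K_n).
$$

This map is continuous. Indeed, along a convergent sequence in $\Pi\times\mathcal K$, Skorokhod's representation lets us make the samples $(x,q)$ converge almost surely. The integrands then converge in each $\|\cdot\|_R$. They are dominated by a constant times $|x||q|$, whose expectations converge by Assumption 2, so generalised dominated convergence applies.

For a pair $(f,K)$ with $K\in\mathcal K$, set

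$$
p_0=f,\qquad p_{j+1}=p_j+\frac\tau N\,\Gamma(p_j,K).
$$

By induction, the pairs for which $p_0,\dots,p_{N-1}\in\Pi$ form a closed set on which $p_N$ is continuous. By Tietze's theorem, $\chi(p_N)$ extends to a continuous function $\tilde\chi(f,K)\in[0,1]$ of all $\mathcal C^1$ pairs. This function does not depend on $n$.

When $\Omega_n$, $E_n$ and (7) all hold, the pair $(f_n,K_n)$ produces $p_j=\pi_{n,v_j}$, and $d(p_N,\pi_n)\le2c\varepsilon$. Therefore

$$
\limsup_{n\to\infty}\big|\mathbb E\chi(\pi_n)-\mathbb E\tilde\chi(f_n,K_n)\big|\le(2c+3)\varepsilon .
$$

The second expectation converges by Lemma 3. Since $\varepsilon$ is arbitrary, $\mathbb E\chi(\pi_n)$ is a Cauchy sequence. ∎

## D Proof of Main Result

*Proof of Theorem 1.* We begin with Assumption 3 alone. Fix $\varepsilon>0$. By that assumption, Lemma 3 and (5), there are constants $c_0,c_1,\dots$ such that, for large $n$ and with probability at least $1-\varepsilon$,

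$$
\sup_{t\le\delta}|S_n(t)|\le c_0\qquad\text{and}\qquad\|\pi_n\|_R\le c_R\quad\text{for all }R=1,2,\dots
$$

Consider all pairs consisting of a policy and its rollout that obey these bounds. They form a compact subset of $\mathcal C^0\times C([0,\delta];\mathbb R^{d_s})$. This follows from the Arzelà–Ascoli theorem, because the rollouts have bounded speed and both the bounds and the integral form of (1) pass to limits.

Hence $(\pi_n,S_n)$ is tight, and every subsequential limit $(\pi,S)$ lies in this compact set with probability at least $1-\varepsilon$. Since $\varepsilon$ is arbitrary, almost surely $\pi$ is locally Lipschitz and $S$ is its rollout. With $z$ as in Lemma 1, define

$$
\hat S(t)=\psi(z(t)),\qquad\bar S(t)=S(t)-\hat S(t).
$$

These are continuous functions of $(\pi,S)$. Lemma 1 shows that $\Lambda=\sup_{0<t\le\delta}|\bar S(t)|/t^3$ is finite, and Lemma 2 gives $\operatorname{dist}(\hat S(t),M)=0$.

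Now add Assumptions 1 and 2. Bounded Lipschitz functions determine a law, so Lemma 4 shows that $\pi$ has the same law in every subsequential limit. A locally Lipschitz policy determines its rollout, so the same is true of $S$. The whole sequence $S_n$ therefore converges weakly. ∎

## E The Gradient Oracle

This appendix explains Assumption 2 and is not used in the proof.

**The exact critic satisfies the assumption.** In the model of Tiwari et al. (2025), exploration follows $dY=(g+h\pi)(Y)\,dt+\sigma(Y)\,d\beta_t$, with $\beta$ a Wiener process. Sample $x=Y_t$ at an independent time $t\in[0,T]$. The exact continuous-time action gradient is $q=h(x)^{\intercal}\nabla_xv^\pi(x,t)$, where $v^\pi$ is the discounted reward along the noiseless continuation from $x$ until time $T$. Let $Y^\pi$ denote the exploratory path followed by this continuation.

Suppose that the reward is continuously differentiable and $\sigma$ is locally Lipschitz. Suppose also that, locally, the paths $Y^\pi$ are uniformly bounded in probability and $\mathbb E_\pi|x|^2|q|^2\le L$. Take $\Pi$ to be the closure of the policies concerned, and drive all paths with the same noise and sampling time.

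If $\pi_i\to\pi$ in $\mathcal C^1$, Grönwall's inequality gives $Y^{\pi_i}\to Y^\pi$ uniformly in probability until $Y^\pi$ leaves any given ball. The bound in probability thus extends to $\Pi$, and within $\Pi$ the convergence holds on all of $[0,T]$. The Jacobian of the continuation solves a linear equation whose coefficient $D(g+h\pi_i)(Y^{\pi_i})$ also converges uniformly in probability. Hence $(x,q)$ converges in probability. The second moment bound extends to $\Pi$ by Fatou's lemma and gives uniform integrability, so Assumption 2 holds.

**Some condition connecting the widths is necessary.** Take $d_s=d_a=1$, $s=1$, $g=0$, a compactly supported $h$ with $h(1)=1$, and the GeLU activation. At width $n$, let every sample be $(x,q)=(1,(-1)^n)$. Then $G_n$ is constant and $H_n=0$, and Assumptions 1 and 3 hold. Along even and odd widths, however, the limiting rollouts have mean initial velocities

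$$
\pm\frac\tau3\,\mathbb E\big[\varphi'(W_1^0)^2\big].
$$

For $\tau>0$ the full sequence has no weak limit. In this generality, the conclusion available is the subsequential one in the last sentence of Theorem 1.

## F Related Work

The model, the theorem with the bound $2d_a+1$, and the idea of a second-order expansion around a fixed state are due to Tiwari et al. (2025). They also observe dimension $d_a+1$ in a linear environment. Theirs is the only earlier proof of the theorem that we know. Tiwari et al. (2026) study a different question in a related model, namely how the state distribution changes over one gradient step in a one-dimensional stochastic environment.

The geometric step belongs to a long tradition in control theory. Lemma 1 can be viewed as the second-order part of the Chen–Fliess expansion (Fliess, 1981), in which the antisymmetric iterated integrals of a Lipschitz control are $O(t^3)$. The closest statement we know is that of Beauchard and Marbach (2017). For scalar-input systems near an equilibrium, and under a Lie bracket condition, they confine the state to a graph over the linearly controllable subspace, up to an error cubic in the control. We use a similar splitting into tangential and normal components, with an error cubic in time.

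Describing a wide network by its initial function and tangent kernel goes back to Jacot et al. (2018). Sirignano and Spiliopoulos (2019) obtain random ODE limits for neural RL, as do Lam et al. (2024) for actor-critic methods on finite MDPs. Estimate (6) is the standard comparison in the ODE method for stochastic approximation (Borkar, 2008, Chapter 2). Passing from a fixed discretisation to weak convergence adapts the approximation argument of Billingsley (1999, Theorem 3.2).
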